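# OPTIMALITY OF THE WORST-CASE ORDER ONE HALF FOR SEMILINEAR SMOOTHING METHODS IN OPTIMAL CONTROL OF THE OBSTACLE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing methods replace the obstacle problem by a semilinear equation whose nonlinearity has slope at most $c$. Schiela and Wachsmuth bounded the resulting error in the optimal control by $O(c^{-1/2})$. We prove that no monotone nonlinearity, even one chosen with knowledge of the solution, improves this exponent in the worst case, provided the regularized states obey a fixed bound. We work with a class of tracking problems on the unit ball. For this class the best possible worst-case error has the exact order $(c\log c)^{-1/2}$ in two dimensions and $c^{-1/2}$ in three. In each of these dimensions we construct one problem with $C^\infty$ data whose error is at least of order $c^{-1/2}(\log c)^{-2}$ for all large $c$, also after linear extrapolation with bounded weights. For penalty functions of the gap with a fixed smooth multiplier shift, a problem with polynomial data gives the lower bound $c^{-1/2}$ without a logarithm.

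**Mathematics Subject Classification.** 49K20, 49M20, 65K15, 35R35.

**Keywords and phrases.** Obstacle problem, optimal control, regularization, lower bounds, contact set.

## 1. Introduction

This article asks how accurately smoothing methods can solve the problem

$$\min\ J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac12\|u\|_{L^2}^2 \tag{P}$$

where $u\in U_{ad}:=\{u\in L^2(\Omega):|u|\le1\}$, and $y\in H_0^1(\Omega)$ solves the obstacle problem

$$-\Delta y+\lambda=u,\qquad y\le\psi,\qquad\lambda\ge0,\qquad\lambda(y-\psi)=0. \tag{1.1}$$

Here $\Omega$ is the unit ball of $\mathbb R^n$, $n\in\{2,3\}$. The conditions on $y_d$ and $\psi$ are listed at the end of this section. They guarantee a unique solution $(y^*,u^*)$ with global quadratic growth.

### Known convergence rates

Following Ito and Kunisch [11] and Kunisch and Wachsmuth [13, 14], one replaces (1.1) by

$$-\Delta y+\max\nolimits_c\big(\bar\lambda+c(y-\psi)\big)=u. \tag{1.2}$$

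The shift $\bar\lambda\ge0$ is a bounded function. The function $\max_c$ is convex, is of class $C^2$, and equals $\max(0,\cdot)$ outside $[-\frac1{2c},\frac1{2c}]$. Related penalty functions are used by Hintermüller and Kopacka [9]. Under quadratic growth and a regularity assumption on the path of solutions, Schiela and Wachsmuth [17, Theorem 4.5] proved

$$\|u_c-u^*\|_{L^2}\le Kc^{-1/2}. \tag{1.3}$$

They call this rate sharp because it agrees with computations [17, Remark 4.6].

That evidence leaves open whether another smoothing function, a better shift, or extrapolation in $c$ yields a higher order. The question is suggested by [17, Remark 2.8], which identifies the exact multiplier as the only shift that can improve the basic estimate for the state. We know of no published lower bound for the control error. Alphonse and Wachsmuth [2] study the limits of the linearized equations for a wide class of penalties of bounded slope, without rates for these limits. For obstacle problems without control, see Howison, Reisinger and Witte [10] on the asymptotics of the penalty error, and Keith, Qin and Reyes Rivas [12] on sharp rates for proximal methods.

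### Regularizations of bounded slope

**Definition 1.1.** A *regularization of slope $c$* is a Carathéodory function $\beta:\Omega\times\mathbb R\to\mathbb R$ with $\beta(\cdot,0)\in L^2(\Omega)$, $\beta(x,\cdot)\in C^1(\mathbb R)$ and $0\le\partial_y\beta\le c$. A *stationary point* for $\beta$ is a triple $(y,u,p)\in H_0^1(\Omega)\times U_{ad}\times H_0^1(\Omega)$ with

$$-\Delta y+\beta(\cdot,y)=u,\qquad-\Delta p+\partial_y\beta(\cdot,y)\,p=y-y_d,\qquad u=\operatorname{Proj}_{[-1,1]}(-p). \tag{1.4}$$

Let $\mathcal U_c$ be the set of controls of all stationary points with $\|y\|_{L^\infty}\le\frac12$, taken over all regularizations of slope $c$. We put

$$E(c):=\inf\{\|u-u^*\|_{L^2}:u\in\mathcal U_c\}.$$

The bound on $y$ only discards points whose state error exceeds $\frac14$ in $L^\infty$. It holds automatically for the usual schemes, see Lemma 2.3. The function $\beta$ may depend on the data and on the solution in any way. In particular, $E(c)$ accounts for (1.2) with any number of updates of $\bar\lambda$ at fixed $c$.

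Under the standing assumptions below we prove the following results, in which $\kappa>0$ is independent of $c$.

1. The supremum of $E(c)$ over all data with $\|\Delta\psi\|_{L^\infty}\le2$ has the exact order $(c\log c)^{-1/2}$ for $n=2$ and $c^{-1/2}$ for $n=3$ (Theorem 3.3). The extremal problems depend on $c$ and are strictly complementary.
2. Let $n=2$ and $y_d=1$. If an obstacle is lowered by a small $\delta$ past a nondegenerate first contact, then $E(c)\ge\kappa\delta^{3/2}c^{-1/2}$ for $2\le c\le e^{\kappa/\delta}$ (Theorem 4.3). This already happens for constant obstacles.
3. For $n=2$ and $n=3$ there is a single problem with $C^\infty$ data and $\Delta\psi\ge1$ such that $E(c)\ge\kappa c^{-1/2}(\log c)^{-2}$ for all large $c$ (Theorem 4.5). Some loss is necessary, because $E(c)=o(c^{-1/2})$ for each fixed problem.
4. There is a problem with polynomial data on which every penalty function of $y-\psi$, with a shift of size $o(c^{-1/2})$ in $W^{2,\infty}$, has error at least $\kappa c^{-1/2}$ for large $c$ (Theorem 5.2). For (1.2) with fixed $\bar\lambda\in W^{2,\infty}(\Omega)$, estimate (1.3) is therefore attained.

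The bounds in 2 and 3 also cover linear extrapolation with bounded weights. We make no claim about nonlinear postprocessing, or about relaxations such as [8] that keep $\lambda$ as an independent variable.

Three older ideas enter the constructions. Perforations of critical size are due to Cioranescu and Murat [5], and were applied to obstacle complementarity by Harder and Wachsmuth [7]. The potential estimates in Section 4 follow the approach of Caffarelli and Friedman [3] to the biharmonic obstacle problem, to which (P) is related through a state-constrained reformulation [4]. Flat perturbations of a quadratic profile were used by Schaeffer [16] to produce irregular contact sets.

### Standing assumptions

Let $G=(-\Delta)^{-1}$ with zero Dirichlet values, so that $G1=(1-|x|^2)/(2n)\le\frac14$. Data are called *admissible* if

- (A.i) $y_d\in L^\infty(\Omega)$ and $\frac12\le y_d\le\frac32$,
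- (A.ii) $\psi\in H^2(\Omega)$, $\Delta\psi\in L^\infty(\Omega)$ and $\psi\ge-G1$.

All data below are admissible, and hence satisfy the standing assumptions of [17].

### Notational convention

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $n$ unless stated otherwise. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $N_\rho(S)$ for the closed $\rho$-neighborhood of a set $S$. We set $\Gamma(r)=\log(2/r)$ for $n=2$ and $\Gamma(r)=1/r$ for $n=3$. The Green function satisfies $0\le G(x,\xi)\le\Gamma(|x-\xi|)$.

## 2. Optimality conditions and stationary points

For $u\in U_{ad}$, the solution $y=y(u)$ of (1.1) lies in $H^2(\Omega)$, and $\lambda=u+\Delta\psi$ a.e. on $\{y=\psi\}$, see [4, Theorem 2.2]. Hence $\lambda$ is bounded and $y\in C^1(\bar\Omega)$. Since $y(-1)=-G1$, comparison gives $|y|\le G1\le\frac14$.

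The sufficiency part of the next result is the familiar argument of [15, 14, 1, 4].

**Proposition 2.1.** *Problem (P) has exactly one local solution. A feasible triple $(y^*,u^*,\lambda^*)$ is this solution if and only if $u^*\in H_0^1(\Omega)$ and there is a finite measure $0\le\nu\in H^{-1}(\Omega)$ with*

$$-\Delta u^*+\nu=y_d-y^*,\qquad u^*\ge0,\qquad u^*\lambda^*=0,\qquad\nu(\{y^*<\psi\})=0. \tag{2.1}$$

*In this case*

$$J(y(u),u)-J(y^*,u^*)\ge\tfrac12\|u-u^*\|^2\qquad\forall u\in U_{ad}. \tag{2.2}$$

*Proof.* A global solution exists by the direct method. By [17, Theorem 3.10 and Propositions 3.4, 3.5], every local solution has multipliers $p^*\in H_0^1(\Omega)$ and $\mu^*\in H^{-1}(\Omega)\cap C(\bar\Omega)^*$ with

$$-\Delta p^*+\mu^*=y^*-y_d,\quad u^*=\operatorname{Proj}_{[-1,1]}(-p^*),\quad p^*\lambda^*=0,\quad\mu^*(y^*-\psi)=0.$$

They are obtained there as weak limits of $p_c$ and $V_cp_c$. Here $V_c\ge0$, $-\Delta p_c+V_cp_c=y_c-y_d$, and $y_c$ solves (1.2) for a control in $U_{ad}$.

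As $y_c\le G1<y_d$, the maximum principle gives $p_c\le0$. Therefore $p^*\le0$ and $\nu:=-\mu^*|_\Omega\ge0$. It follows that $0\le-p^*\le G(y_d-y^*)\le\frac12$. Thus $u^*=-p^*$, and (2.1) holds.

Conversely, assume (2.1) and let $(y,u,\lambda)$ be feasible. Testing (2.1) with $y-y^*$ yields

$$(y^*-y_d,y-y^*)+(u^*,u-u^*)=(u^*,\lambda)+\int(\psi-y)\,d\nu\ge0.$$

This implies (2.2), and with it uniqueness. ∎

We write $\mathcal A=\{y^*=\psi\}$ for the contact set.

**Lemma 2.2.** *We have $G\nu\le\frac12$ and $\nu(\Omega)\le2|\Omega|$. If $n=2$, then $\nu(B_r(x))\le K/\log(2/r)$ for $x\in\Omega$ and $0<r<1$.*

*Proof.* The first claim follows from $G\nu=G(y_d-y^*)-u^*$. Let $f\ge0$ be Lipschitz and superharmonic. Then $f_k=\min(f,kG1)\in H_0^1(\Omega)$ is superharmonic, so

$$\int f_k\,d\nu=(y_d-y^*,f_k)-\langle-\Delta f_k,u^*\rangle\le2\int_\Omega f.$$

Let $k\to\infty$, and choose $f=1$ and $f=\Gamma(\max(r,|\cdot-x|))$, respectively. ∎

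**Lemma 2.3.** *Let $c\ge2$, and let $(y,u,p)$ be stationary for a regularization $\beta$ of slope $c$.*

*(i) If $\|y\|_{L^\infty}\le\frac12$, then $u=-p$, $0\le u\le\frac12$ and $-2\le\Delta u\le cu$. In particular,*

$$\mathcal U_c\subset\mathcal B_c:=\{u\in H^2(\Omega)\cap H_0^1(\Omega):\|\Delta u\|_{L^\infty}\le c\}.$$

*(ii) If $\beta\ge0$ and $\beta(\cdot,-\frac12)=0$, then $\|y\|_{L^\infty}\le\frac12$.*

*Proof.* (i) We have $0\le y_d-y\le2$, hence $0\le-p\le2G1\le\frac12$. So $u=-p$ and $\Delta u=\partial_y\beta(\cdot,y)u-(y_d-y)$.

(ii) Here $y\le Gu\le\frac14$, which gives $p\le0$ and $u\ge0$. Testing the state equation with $\min(y+\frac12,0)$ shows $y\ge-\frac12$. ∎

**Remark 2.4.** Estimate (1.3) holds for the global solutions $u_c$ of the problem regularized by (1.2), uniformly in the data. Indeed, for $c\ge1$ and $M=1+\|\Delta\psi\|_{L^\infty}+\|\bar\lambda\|_{L^\infty}$, the functions $y(u)\pm M/c$ are a supersolution and a subsolution of (1.2). The two reduced objectives therefore differ by $O(1/c)$ on $U_{ad}$. Now (2.2) gives (1.3), with $K$ depending only on $n$ and $M$.

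## 3. The worst-case error

### 3.1. A regularization adapted to the solution

We first determine what knowledge of the solution can achieve. The potential $V$ below is recovered from the function it is meant to produce, as in Dal Maso and Garroni [6]. Put

$$\varepsilon_2(c)=(c\log c)^{-1/2},\qquad\varepsilon_3(c)=c^{-1/2}.$$

**Proposition 3.1.** *For all admissible data and $c\ge2$ we have $E(c)\le K\varepsilon_n(c)$. For fixed data, $E(c)=o(c^{-1/2})$.*

*Proof.* Let $e\in H_0^1(\Omega)$ solve $-\Delta e+ce=\nu$. Then $0\le e\le G\nu$. The function $u=u^*+e$ satisfies

$$-\Delta u+ce=y_d-y^*,\qquad0\le e\le u\le\tfrac12.$$

Set $V=ce/u$ on $\{u>0\}$ and $V=0$ elsewhere. Then $0\le V\le c$, and $(y^*,u,-u)$ is stationary for

$$\beta(x,s)=\lambda^*(x)+e(x)+V(x)\,(s-y^*(x)).$$

Hence $E(c)\le\|e\|$.

By Lemma 2.2,

$$\|\nabla e\|^2+c\|e\|^2=\langle\nu,e\rangle\le\tfrac12\nu(\Omega)\le K.$$

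This settles $n=3$. For fixed data it also shows $e\rightharpoonup0$ in $H_0^1(\Omega)$, whence $c\|e\|^2\le\langle\nu,e\rangle\to0$.

Let $n=2$. The Dirichlet heat kernel is bounded by the Gaussian. So the kernel of $(c-\Delta)^{-2}$ is at most

$$\frac1{4\pi}\int_0^\infty e^{-cs-|x-\xi|^2/(4s)}\,ds\le\frac1{2\pi c}\,e^{-\sqrt{c/2}\,|x-\xi|}.$$

The integral of that kernel against $\nu\otimes\nu$ equals $\|e\|^2$. We split it at $|x-\xi|=c^{-1/4}$ and apply Lemma 2.2 to obtain

$$\|e\|^2\le\frac Kc\Big(\frac1{\log c}+e^{-c^{1/4}/\sqrt2}\Big)\le\frac K{c\log c}.\qquad∎$$

### 3.2. Many small contact regions

For small $r>0$ let $\ell=\Gamma(r)^{-1/n}$, so that $\ell\to0$ and $r/\ell\to0$ as $r\to0$. Let $x_1,\dots,x_N$ be the points of $\ell\mathbb Z^n\cap B_{1/2}(0)$. Then $\kappa\Gamma(r)\le N\le K\Gamma(r)$. Put $\Sigma=\bigcup_i\bar B_r(x_i)$ and define $u^*$ by

$$-\Delta u^*=1\ \text{ in }\Omega\setminus\Sigma,\qquad u^*=0\ \text{ on }\Sigma\cup\partial\Omega.$$

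Then $0\le u^*\le\frac14$. The distribution $\nu:=1+\Delta u^*$ is the sum of Lebesgue measure on $\Sigma$ and a nonnegative surface measure on $\partial\Sigma$.

Choose $0\le w\in C^\infty(\bar\Omega)$ with zero set $\Sigma$ and $|\Delta w|\le1$, and set

$$\lambda^*=\mathbf 1_\Sigma,\qquad y^*=G(u^*-\lambda^*),\qquad y_d=1+y^*,\qquad\psi=y^*+w. \tag{3.1}$$

These data are admissible, $|\Delta\psi|\le2$, and (2.1) holds. So $(y^*,u^*)$ solves (P), and $\mathcal A=\Sigma$.

**Lemma 3.2.** *For small $r$ we have $\nu(\Sigma)\ge\kappa$ and $\sum_i\int_{B_{2r}(x_i)}u^*\le Kr^2\nu(\Sigma)$.*

*Proof.* Let $\tau$ be the uniform probability measure on $\partial\Sigma$. Newton's theorem gives

$$G\tau(x)\le\frac1N\sum_i\Gamma(\max(r,|x-x_i|)).$$

At most one index satisfies $|x-x_i|<\ell/2$, and its term is at most $\Gamma(r)$. Every other term is the mean of $\Gamma(|x-\cdot|)$ over $B_{\ell/2}(x_i)$. These balls are disjoint, so those terms add up to at most $K\ell^{-n}$. Thus $G\tau\le K$. On $\Sigma$ we have $G\nu=G1\ge\kappa$, and therefore

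$$\kappa\le\int G\nu\,d\tau=\int G\tau\,d\nu\le K\nu(\Sigma).$$

Let $M_i(s)$ be the mean of $u^*$ over $\partial B_s(x_i)$. Then $M_i(r)=0$. Since $\Delta u^*\le\nu$, we have $|\partial B_s|\,M_i'(s)\le\nu(\bar B_r(x_i))$ for $r<s<2r$. Hence $M_i\le Kr^{2-n}\nu(\bar B_r(x_i))$ on this interval. Integration and summation give the second claim. ∎

**Theorem 3.3.** *There are $\kappa,K,c_0>0$ such that for all $c\ge c_0$*

$$\kappa\,\varepsilon_n(c)\le\sup E(c)\le K\varepsilon_n(c),$$

*where the supremum is over all admissible data with $\|\Delta\psi\|_{L^\infty}\le2$. The lower bound is realized by data for which $\mathcal A$ is a finite union of disjoint balls and $\lambda^*=1$ on $\mathcal A$.*

*Proof.* The upper bound is Proposition 3.1. For the lower bound take (3.1) with $r=\theta c^{-1/2}$, where $\theta\in(0,1)$ is fixed below. Choose a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta=1$ on $\Sigma$, support in $\bigcup_iB_{2r}(x_i)$, and $|\Delta\zeta|\le Kr^{-2}$.

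Let $u\in\mathcal U_c$. Using $\Delta u\le cu$ and Lemma 3.2, we find

$$\begin{aligned}\nu(\Sigma)&=\int\zeta+(\Delta u,\zeta)+(u^*-u,\Delta\zeta)\\&\le\int\zeta+c\,(u^*,\zeta)+\big(c\|\zeta\|+\|\Delta\zeta\|\big)\|u-u^*\|\\&\le KNr^n+K\theta^2\nu(\Sigma)+Kr^{-2}(Nr^n)^{1/2}\|u-u^*\|.\end{aligned}$$

Fix $\theta$ with $K\theta^2\le\frac12$. Since $Nr^n\to0$ and $\nu(\Sigma)\ge\kappa$, it follows for large $c$ that

$$\|u-u^*\|\ge\kappa\,r^{2-n/2}\,\Gamma(r)^{-1/2}\ge\kappa\,\varepsilon_n(c).\qquad∎$$

By Remark 2.4, the scheme (1.2) is thus optimal in the worst case up to a constant for $n=3$, and up to a factor of order $(\log c)^{1/2}$ for $n=2$.

## 4. Lower bounds for smooth data

The obstacles in (3.1) have fine structure at the scale $c^{-1/2}$. We now show that optimization creates such scales by itself, even from constant data.

### 4.1. The onset of contact

Let $(y^0,u^0)$ solve the problem with $y_d=1$ and no obstacle, that is,

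$$y^0=Gu^0,\qquad u^0=G(1-y^0).$$

The norm of $G^2$ on $L^\infty(\Omega)$ is at most $\frac1{16}$. So this pair exists, is unique and radial, and satisfies $0\le y^0\le\frac1{15}$ and $\frac{14}{15}G1\le u^0\le G1$. Both functions belong to $C^\infty(\bar\Omega)$ and are positive in $\Omega$.

**Lemma 4.1.** *Let $\phi\in C^2(\bar\Omega)$ with $\min\phi=0$, and let $0<\delta<1$. Suppose that $y_d=1$ and $\psi=y^0+\phi-\delta$ are admissible.*

*(i) We have $\mathcal A\subset\{\phi\le K\sqrt\delta\}$.*

*(ii) Suppose in addition that, for some $R<1$ and $L\ge1$,*

$$\mathcal A\subset\bar B_R(0),\qquad|\Delta\phi|\le L,\qquad\nu(B_\rho(x))\le L\,\nu(\Omega)\,\rho^{n-2}\quad\text{for all }x,\rho. \tag{4.1}$$

*Then there are $\delta_0,\kappa,K$, depending only on $n,R,L$, such that for $\delta\le\delta_0$*

$$\kappa\delta\le\nu(\Omega)\le K\delta,\qquad\|y^*-y^0\|_{L^\infty}\le K\delta.$$

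*Moreover, if $x,\tilde x\in\mathcal A$ and $|\nabla\phi(x)-\nabla\phi(\tilde x)|\ge a|x-\tilde x|$ with $0<a\le1$, then*

$$|x-\tilde x|\le Ka^{-1}e^{-\kappa a/\delta}. \tag{4.2}$$

For $n=2$ the last condition in (4.1) always holds.

*Proof.* Put $z=y^*-y^0$, $v=u^*-u^0$ and $m=\nu(\Omega)$. Then

$$-\Delta z=v-\lambda^*,\qquad-\Delta v=-\nu-z. \tag{4.3}$$

Test the first equation with $v$ and the second with $z$. We have $-(\lambda^*,v)=(\lambda^*,u^0)\ge0$, and $z=\phi-\delta\ge-\delta$ on $\mathcal A$. Hence

$$\|v\|^2+\|z\|^2\le\delta m. \tag{4.4}$$

Lemma 2.2 now gives $z\le Gv\le K\|v\|\le K\sqrt\delta$, which proves (i).

*Step 1: upper bound for the mass.* Test the second equation in (4.3) with a fixed cutoff that equals one on $\bar B_R(0)$. This gives $m\le K(\|v\|+\|z\|)$. By (4.4), $m+\|z\|\le K\delta$. Consequently,

$$\int_{|x-\xi|\ge\rho}\Gamma(|x-\xi|)\,d\nu(\xi)\le K\delta\log(4/\rho),\qquad x\in\Omega,\ 0<\rho\le2. \tag{4.5}$$

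For $n=2$ this is immediate. For $n=3$ it follows from (4.1) by summing over dyadic shells.

*Step 2: the multiplier $\lambda^*$ is exponentially small.* Almost everywhere on $\{\lambda^*>0\}\subset\bar B_R(0)$ we have $u^*=0$. On this set, therefore, $\lambda^*=\Delta\psi\le L$ and

$$G\nu=u^0-Gz\ge2\kappa_1$$

for some $\kappa_1>0$ and all small $\delta$.

Choose $\rho=4e^{-\kappa/\delta}$ so that the right side of (4.5) equals $\kappa_1$. The function

$$x\mapsto\int_{|x-\xi|<\rho}\Gamma(|x-\xi|)\,d\nu(\xi)$$

is then at least $\kappa_1$ on $\{\lambda^*>0\}$, while its integral is at most $K\rho$. So $|\{\lambda^*>0\}|\le K\rho$, and

$$\|G\lambda^*\|_{C^1(\bar\Omega)}\le K\|\lambda^*\|_{L^4}\le Ke^{-\kappa/\delta}. \tag{4.6}$$

*Step 3: lower bound for the mass.* From (4.3),

$$z=-G^2\nu-G^2z-G\lambda^*. \tag{4.7}$$

Since $n\le3$, we have $\|G^2\nu\|_{L^\infty}\le K\|G\nu\|\le Km$. Absorbing $G^2z$ gives

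$$\|z\|_{L^\infty}\le Km+Ke^{-\kappa/\delta}\le K\delta.$$

At a zero of $\phi$ we have $z\le-\delta$. Thus $m\ge\kappa\delta$ for small $\delta$.

*Step 4: distance between contact points.* Let $d=|x-\tilde x|>0$. Let $\Phi$ be the fundamental solution of $\Delta^2$, which is $|x|^2\log|x|/(8\pi)$ for $n=2$ and $-|x|/(8\pi)$ for $n=3$.

The function $G^2\nu-\Phi*\nu$ is biharmonic in $\Omega$ and bounded by $K\delta$. So its norm in $C^2(\bar B_R(0))$ is at most $K\delta$. By elliptic regularity, the same bound holds for $G^2z$. Furthermore,

$$|\nabla\Phi(x-\xi)-\nabla\Phi(\tilde x-\xi)|\le\begin{cases}Kd\log(4/d),&n=2,\\K\min(1,d/|x-\xi|),&n=3.\end{cases}$$

We integrate this against $\nu$, using (4.1) and (4.5) if $n=3$. Together with (4.6) and (4.7), we obtain

$$|\nabla z(x)-\nabla z(\tilde x)|\le K\delta\,d\log(4/d)+Ke^{-\kappa/\delta}.$$

The function $\psi-y^*$ has interior minima at $x$ and $\tilde x$, so $\nabla z=\nabla\phi$ at both points. The left side is therefore at least $ad$, and one of the two terms on the right is at least $ad/2$. Either case yields (4.2). ∎

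The next lemma converts concentration of $\nu$ into an error bound.

**Lemma 4.2.** *Let $R<1$. Let $S\subset\bar B_R(0)$ be a point if $n=2$, and a circle of radius at least $\frac14$ if $n=3$. There are $\theta,\kappa>0$, depending only on $n$ and $R$, with the following property. If $c\ge2$, $0<m\le1$, and*

$$\nu(N_\rho(S))\ge m\qquad\text{for }\rho=\theta(m/c)^{1/2},$$

*then every $u\in\mathcal B_c$ satisfies*

$$\|u-u^*\|\ge\kappa\,m^{3/2}c^{-1/2},\qquad\|\nabla(u-u^*)\|\ge\kappa m,\qquad\|u-u^*\|_{L^\infty}\ge\kappa m.$$

*Proof.* For small $\theta$ there is $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$, $\zeta=1$ on $N_\rho(S)$, and

$$|\operatorname{supp}\zeta|\le K\rho^2,\qquad|\nabla\zeta|\le K\rho^{-1},\qquad|\Delta\zeta|\le K\rho^{-2}.$$

By (2.1),

$$m\le\int\zeta\,d\nu=(y_d-y^*+\Delta u,\zeta)+(u^*-u,\Delta\zeta)\le K\theta^2m+(u^*-u,\Delta\zeta).$$

Choose $\theta$ with $K\theta^2\le\frac12$. The three claims follow from $\|\Delta\zeta\|\le K/\rho$, $\|\nabla\zeta\|\le K$ and $\|\Delta\zeta\|_{L^1}\le K$. ∎

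**Theorem 4.3.** *Let $n=2$. Let $0\le\phi\in C^2(\bar\Omega)$ have exactly one zero $x_0$, with $x_0\in\Omega$ and $D^2\phi(x_0)$ positive definite. Consider the data $y_d=1$ and $\psi=y^0+\phi-\delta$.*

*There are $\delta_0,\kappa>0$, depending on $\phi$, such that for $0<\delta\le\delta_0$ the contact set is nonempty and has diameter at most $e^{-\kappa/\delta}$. Moreover,*

$$E(c)\ge\inf_{u\in\mathcal B_c}\|u-u^*\|\ge\kappa\,\delta^{3/2}c^{-1/2}\qquad\text{for }2\le c\le e^{\kappa/\delta}.$$

*Proof.* The function $y^0+\phi$ is positive on $\bar\Omega$, so the data are admissible for small $\delta$. Fix a closed disc in $\Omega$ about $x_0$ on which $D^2\phi\ge aI$, with $0<a\le1$. By Lemma 4.1(i), it contains $\mathcal A$ for small $\delta$.

Part (ii) then gives $\nu(\mathcal A)\ge m:=\kappa_0\delta$ and $\operatorname{diam}\mathcal A\le e^{-\kappa_1/\delta}$, with some $\kappa_0,\kappa_1>0$. For $c\le e^{\kappa_1/\delta}$ and small $\delta$ we have $\theta(m/c)^{1/2}\ge e^{-\kappa_1/\delta}$. Lemma 4.2 applies with $S$ any point of $\mathcal A$. ∎

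**Corollary 4.4.** *Let $n=2$ and $y_d=1$. For every large $c$ there is a constant obstacle $\psi>0$ with $E(c)\ge\kappa\,c^{-1/2}(\log c)^{-3/2}$.*

*Proof.* The function $y^0$ is radial and strictly superharmonic. So $\phi=y^0(0)-y^0$ satisfies the hypotheses of Theorem 4.3. Take $\delta=\kappa/\log c$. ∎

### 4.2. One problem for all values of $c$

We now place infinitely many such contacts in one obstacle. Their depths decrease geometrically, which keeps the data smooth. By (4.2), their widths decrease much faster.

**Theorem 4.5.** *Let $n\in\{2,3\}$. There are admissible $y_d,\psi\in C^\infty(\bar\Omega)$ with $\Delta\psi\ge1$, and constants $\kappa,c_0>0$, such that for all $c\ge c_0$ and all $u\in\mathcal B_c$*

$$\|u-u^*\|_{L^2}\ge\frac{\kappa}{c^{1/2}(\log c)^2},\qquad\min\big(\|u-u^*\|_{H^1},\|u-u^*\|_{L^\infty}\big)\ge\frac\kappa{(\log c)^{4/3}}.$$

*In particular, these bounds hold for all $u\in\mathcal U_c$.*

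*Proof.* Write $x=(x',x_n)$. Throughout, $k\ge k_0$ with $k_0$ sufficiently large. Put

$$\sigma_k=\tfrac12+\tfrac1k,\qquad\ell_k=\tfrac1{8k^2},\qquad a_k=e^{-\sqrt k},\qquad\delta_k=2^{-k},$$

$$S_k=\{|x'|=\sigma_k,\ x_n=0\},\qquad\phi_k=x_n^2+a_k(|x'|^2-\sigma_k^2)^2.$$

The sets $N_{2\ell_k}(S_k)$ are disjoint and lie in $B_{3/4}(0)\cap\{|x'|>\frac14\}$.

*Step 1: the single contacts.* We have $\phi_k\ge\frac14a_k\operatorname{dist}(\cdot,S_k)^2$. Since $y^0\ge\kappa$ on $B_{3/4}(0)$ and $\delta_k/a_k\to0$, the obstacle $\psi_k=y^0+\phi_k-\delta_k$ is nonnegative. Let $y_k,u_k,\lambda_k,\nu_k,\mathcal A_k$ belong to the solution of (P) with this obstacle and $y_d=1$. Lemma 4.1(i) shows that $\mathcal A_k\subset N_{\ell_k/2}(S_k)$.

By uniqueness, the solution is invariant under orthogonal maps of $x'$. For $n=3$, the measure $\nu_k$ is therefore a superposition of uniform measures on circles of radius at least $\frac14$. So (4.1) holds in both dimensions, with $R=\frac34$ and $L$ independent of $k$.

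Consider the half-plane $\{se_1+te_n:s>0\}$. There $\phi_k=t^2+a_k(s^2-\sigma_k^2)^2$, and its Hessian is at least $a_kI$ on the disc of radius $\ell_k$ about $(\sigma_k,0)$. By (4.2), the part of $\mathcal A_k$ in this half-plane has diameter at most

$$r_k:=Ka_k^{-1}\exp(-\kappa a_k/\delta_k).$$

By symmetry, there is a point or circle $\tilde S_k$ as in Lemma 4.2 with

$$\nu_k(N_{r_k}(\tilde S_k))\ge\tfrac12\nu_k(\Omega)\ge\kappa_0\delta_k. \tag{4.8}$$

*Step 2: cutting off.* Let $z_k=y_k-y^0$. By (4.3),

$$\Delta^2z_k+z_k=\Delta\lambda_k-\nu_k,$$

and the right side vanishes outside $\mathcal A_k$. Since $\|z_k\|_{L^\infty}\le K\delta_k$, interior estimates give

$$|D^jz_k|\le K_j\ell_k^{-j}\delta_k\quad\text{on }T_k:=\{\ell_k\le\operatorname{dist}(\cdot,S_k)\le2\ell_k\},\qquad j\ge0. \tag{4.9}$$

Choose a smooth $\chi_k$ with $0\le\chi_k\le1$, $\chi_k=1$ on $N_{\ell_k}(S_k)$, support in $N_{2\ell_k}(S_k)$, and $|D^j\chi_k|\le K_j\ell_k^{-j}$. Define

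$$v_k=-\Delta(\chi_kz_k)+\lambda_k,\qquad g_k=-\Delta v_k+\nu_k+\chi_kz_k.$$

On $N_{\ell_k}(S_k)$ we have $v_k=u_k-u^0$. The function $g_k$ is smooth and supported in $T_k$, with $\|g_k\|_{C^j}\le K_j\ell_k^{-j-4}\delta_k$.

Testing the second equation in (4.3) with $u_k-u^0$, whose modulus is at most one, gives $\|\nabla(u_k-u^0)\|^2\le K\delta_k$. Together with (4.9), this shows that $\sum_kv_k$ converges in $H_0^1(\Omega)$.

*Step 3: gluing.* Set

$$y_d=1+\sum_kg_k,\qquad\psi=y^0+x_n^2+\sum_k\chi_k\big(a_k(|x'|^2-\sigma_k^2)^2-\delta_k\big).$$

Both series converge in every $C^j(\bar\Omega)$, because $\sum_k\ell_k^{-j}(a_k+\delta_k)<\infty$ for all $j$. Their sums tend to zero in $C^2(\bar\Omega)$ as $k_0\to\infty$. Hence the data are smooth and admissible, and $\Delta\psi\ge1$. Define

$$y^*=y^0+\sum_k\chi_kz_k,\qquad u^*=u^0+\sum_kv_k,\qquad\lambda^*=\sum_k\lambda_k,\qquad\nu=\sum_k\nu_k.$$

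The function $\lambda^*$ is bounded and the measure $\nu$ is finite. By construction,

$$-\Delta y^*+\lambda^*=u^*,\qquad-\Delta u^*+\nu=y_d-y^*.$$

Moreover,

$$\psi-y^*=\Big(1-\sum_k\chi_k\Big)x_n^2+\sum_k\chi_k(\psi_k-y_k)\ge0,$$

with equality on each $\mathcal A_k$.

On $N_{\ell_k}(S_k)$ we have $u^*=u_k$. On $T_k$ we have $|u^*-u^0|\le K\ell_k^{-2}\delta_k$, and elsewhere $u^*=u^0$. Thus $0\le u^*\le1$ and $u^*\lambda^*=0$. By Proposition 2.1, $(y^*,u^*)$ solves (P).

*Step 4: the error.* Given a large $c$, choose $k$ with $\delta_k\le(\log c)^{-4/3}<2\delta_k$. Then $\log c\le2^{3k/4}$, whereas

$$\log(1/r_k)\ge\kappa2^ke^{-\sqrt k}-\sqrt k-K.$$

For large $c$ it follows that $r_k\le c^{-1}\le\theta(\kappa_0\delta_k/c)^{1/2}$. By (4.8), Lemma 4.2 applies with $m=\kappa_0\delta_k$ and gives all the assertions. ∎

**Remark 4.6.** Let $u=\sum_i\omega_iu_i$, with $u_i\in\mathcal U_{c_i}$, $2\le c_i\le c$ and $\sum_i|\omega_i|\le W$. Then $u\in\mathcal B_{Wc}$. Richardson extrapolation with bounded weights therefore cannot improve the exponent in Theorem 4.5. Since $p=-u$ at the stationary points considered, the theorem also excludes any algebraic $H^1$ rate for the adjoint states in [17, Proposition 3.4].

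## 5. An example with polynomial data

The regularization in Proposition 3.1 achieves $o(c^{-1/2})$ by using the solution. We show that penalty functions of the gap $y-\psi$ cannot do so. The mechanism is contact along a sphere with zero contact force.

**Lemma 5.1.** *There are $R\in(0,1)$ and a polynomial $\psi$ of degree four, nonnegative on $\Omega$, such that the solution of (P) with $y_d=1$ has the following properties.*

*(i) We have $\lambda^*=0$, $\psi-y^*\ge(|x|-R)^2$ and $\nu\ne0$, and $u^*=0$ on $\mathcal A=\partial B_R(0)$.*

*(ii) The function $\tilde u=\operatorname{sign}(|x|-R)\,u^*$ belongs to $W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$.*

*(iii) There are an open annulus $D$ with $\mathcal A\subset D\Subset\Omega$ and a Lipschitz vector field $X$ with compact support in $\Omega$ such that, on $D$,*

$$\partial_r\tilde u\ge\kappa,\qquad\tilde u=X\cdot\nabla(y^*-\psi).$$

*Proof.* Let $G_R$ be the Dirichlet solution operator on $\Omega\setminus\partial B_R(0)$. The map $u\mapsto G_R(1-Gu)$ is a contraction on $L^\infty(\Omega)$ with constant at most $\frac1{16}$. Its fixed point $u_R$ is radial, and $\frac{14}{15}\le1-Gu_R\le\frac{16}{15}$.

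Let $\alpha_-(R)$ and $\alpha_+(R)$ be the moduli of the inner and outer radial derivatives of $u_R$ at $r=R$. The integral formulas for radial solutions show that they are continuous in $R$. By comparison, they lie between $\frac{14}{15}$ and $\frac{16}{15}$ times the corresponding slopes of $G_R1$.

The inner slope of $G_R1$ is $R/n$. Its outer slope tends to $\infty$ as $R\to0$ and to $0$ as $R\to1$. Hence $\alpha_-(R)=\alpha_+(R)=:\alpha>0$ for some $R$.

Put $u^*=u_R$ and $y^*=Gu^*=:Y(|x|)$. Then (ii) holds, and $\nu=1-y^*+\Delta u^*$ is $2\alpha$ times surface measure on $\partial B_R(0)$. The function $Y$ is $C^2$, and $Y''$ is Lipschitz near $R$. For large $M$, the polynomial

$$\psi(x)=Y(R)+\frac{Y'(R)}{2R}(|x|^2-R^2)+M(|x|^2-R^2)^2$$

satisfies $\psi-y^*\ge(|x|-R)^2$, with equality on the sphere. Proposition 2.1 gives (i).

The radial functions $\tilde u$ and $\partial_r(y^*-\psi)$ are $C^{1,1}$ near $R$ and have simple zeros there. Their quotient is thus Lipschitz near $R$. Multiplying it by $x/|x|$ and by a cutoff gives $X$. ∎

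**Theorem 5.2.** *For the data of Lemma 5.1 there is $\kappa>0$ with the following property. Let $c\ge2$ and $h\in W^{2,\infty}(\Omega)$. Let $b\in C^1(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $0\le b'\le c$. Then every stationary point for $\beta(x,s)=b(s-\psi(x)+h(x))$ satisfies*

$$\|u-u^*\|_{L^2}+\|h\|_{W^{2,\infty}}\ge\kappa\,c^{-1/2}.$$

*Proof.* Denote the left side by $t$. We may assume that $t$ is below a small fixed constant. Put

$$w=y-\psi+h,\qquad\lambda=b(w),\qquad V=b'(w),\qquad z=y-y^*=G(u-u^*)-G\lambda.$$

By Lemma 2.3, $|y|\le\frac12$ and

$$-\Delta u+Vu=1-y. \tag{5.1}$$

We estimate the three integrals in the inequality $(\int Vu)^2\le\int V\int Vu^2$.

*Step 1: the force is small.* On $\{w>0\}$ we have

$$(|x|-R)^2+G\lambda\le\psi-y^*+G\lambda<G(u-u^*)+h\le Kt.$$

So $\lambda$ and $V$ vanish outside $D$, and $\|\nabla G\lambda\|^2=(\lambda,G\lambda)\le Kt\int\lambda$.

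Fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ on $D$. Then $\int\lambda=(\nabla G\lambda,\nabla\zeta)\le K\|\nabla G\lambda\|$. Consequently,

$$\int\lambda+\|z\|_{H^1}\le Kt.$$

Testing $-\Delta w+\lambda=u+\Delta\psi-\Delta h$ with $\lambda\in H_0^1(\Omega)$ yields

$$\int V|\nabla w|^2+\|\lambda\|^2\le K\int\lambda\le Kt.$$

In particular, $\|z\|_{H^2}^2\le Kt$.

Now let $\eta=X\cdot\nabla(z+h)\in H_0^1(\Omega)$ and $q=\tilde u+\eta$. On $D$ we have $q=X\cdot\nabla w$. Therefore

$$\|\eta\|\le Kt,\qquad\|\nabla\eta\|^2\le Kt,\qquad\int Vq^2\le Kt. \tag{5.2}$$

*Step 2: the integral of $Vu$.* Testing (5.1) and (2.1) with $\zeta$ gives

$$\int Vu=\nu(\Omega)-(z,\zeta)+(u-u^*,\Delta\zeta)\ge\nu(\Omega)-Kt\ge\kappa.$$

*Step 3: the integral of $Vu^2$.* Let $v=|q|$ and $I=\|\nabla u^*\|^2=(1-y^*,u^*)$. By (5.2) we have $\|v-u^*\|\le Kt$ and

$$\|\nabla v\|^2=\|\nabla\tilde u\|^2-2(\Delta\tilde u,\eta)+\|\nabla\eta\|^2\le I+Kt.$$

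Both $(1-y,v)$ and $(1-y,u)$ differ from $I$ by at most $Kt$. Using (5.1), we obtain

$$\|\nabla(v-u)\|^2+\int V(v-u)^2=\|\nabla v\|^2+\int Vv^2-2(1-y,v)+(1-y,u)\le Kt.$$

With (5.2), this proves $\int Vu^2\le Kt$.

*Step 4: the integral of $V$.* Let $d=c^{-1/2}$ and $Z=D\cap\{|q|<d\}$, and let $q_d$ be the truncation of $q$ to $[-d,d]$. Integration by parts gives $\int_Z\partial_rq=\int_D\partial_rq_d\le Kd$. Hence

$$\kappa|Z|\le\int_Z\partial_r\tilde u\le Kd+|Z|^{1/2}\|\nabla\eta\|,$$

so $|Z|\le K(d+t)$. It follows that

$$\int V\le c|Z|+d^{-2}\int Vq^2\le K(c^{1/2}+ct).$$

Steps 2 to 4 combine to $\kappa\le K(tc^{1/2}+t^2c)$. This forces $t\ge\kappa c^{-1/2}$. ∎

**Corollary 5.3.** *For the data of Lemma 5.1, let $u_c$ be a global solution of the problem regularized by (1.2), with any $\max_c$ as described there and any fixed $0\le\bar\lambda\in W^{2,\infty}(\Omega)$. Then, for all large $c$ and with $K$ depending on $\bar\lambda$,*

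$$\kappa c^{-1/2}\le\|u_c-u^*\|_{L^2}\le Kc^{-1/2},\qquad\kappa c^{-1}\le J(y(u_c),u_c)-J(y^*,u^*)\le Kc^{-1}.$$

*Proof.* Apply Theorem 5.2 with $b(s)=\max_c(cs-\frac1{2c})$ and $h=\bar\lambda/c+1/(2c^2)$, and then use (2.2). The upper bounds follow as in Remark 2.4. ∎
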